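# On the Complexity of Scheduling With Due Dates or Weights: Tight Conditional Lower Bounds From Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many scheduling problems on a fixed number $m$ of identical machines are solved by pseudo-polynomial dynamic programs that are more than fifty years old. Jansen and Kahler, and later Bringmann, Dürr and Węgrzycki, proved matching lower bounds under the Strong Exponential Time Hypothesis (SETH). That hypothesis was refuted in 2026. We prove tight bounds under a much weaker assumption that remains open: satisfiability of nondeterministic branching programs with $N$ variables and size $2^{\delta N}$ cannot be decided in time $\mathcal O(2^{(1-\varepsilon)N})$, for any $\delta,\varepsilon>0$.

Let $n$ be the number of jobs and $P$ their total processing time. Under this assumption, $1||\sum w_jU_j$ cannot be solved in time $n^{\mathcal O(1)}P^{1-\varepsilon}$, even if all weights equal the processing times. More generally, for every fixed $m$, the best exponent of $P$ among algorithms polynomial in $n$ is $m$ for $Pm||\sum w_jU_j$ and $m+1$ if there is also a rejection budget. For $m\ge2$, it is $m-1$ for $Pm||L_{\max}$, $Pm|r_j|C_{\max}$ and $Pm||\sum w_jC_j$. A deterministic algorithm that lowers any one of these exponents would show that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(N)}$. Our reductions do not cover $Pm||C_{\max}$.

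## 1 Introduction

Think of a print shop with a single press. Order $j$ occupies the press for $p_j$ minutes and was promised for time $d_j$. If the promise is broken, the customer gets a refund of $w_j$. Minimizing the total refund is the problem $1||\sum w_jU_j$. Lawler and Moore [16] solve it in time $\mathcal O(nP)$ or $\mathcal O(nW)$, where $P$ and $W$ are the total processing time and the total weight of the $n$ orders. Can the shop do with time sub-linear in these numbers? Building on the lower bound for Subset Sum by Abboud et al. [1], Jansen and Kahler gave the following answer, in which $y$ is the threshold for the objective value.

**Theorem 1** (Jansen and Kahler [14]). *Assume the SETH. Then each $\varepsilon>0$ admits a $\delta>0$ for which $1||\sum w_jU_j$ has no algorithm with running time $\mathcal O(2^{\delta n}(d_{\max}+y+P+W)^{1-\varepsilon})$.*

Bringmann, Dürr and Węgrzycki [6] extended such bounds to every fixed number of machines. In October 2026, however, preprints by OpenAI [19] and by Anthropic gave sub-exponential algorithms for satisfiability with bounded clause width; see Gaspers [10] for a proof. So the SETH is false, and these theorems no longer exclude any algorithm.

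The new algorithms are not known to extend to CNF formulas of unbounded width [15, 18], let alone to general formulas or branching programs. We show that scheduling encodes these far richer models with essentially no loss. A nondeterministic branching program with $N$ variables and size $S\le2^N$ can be turned into $2^{\mathcal O(\sqrt{N\log S})}$ instances of $1||\sum w_jU_j$, each with
$$n\le 2^{\mathcal O(\sqrt{N\log S})}\qquad\text{and}\qquad d_{\max}+y+P+W\le 2^{N+\mathcal O(\sqrt{N\log S})}.$$
On $m$ machines, the leading term $N$ becomes $N/m$.

The difficulty is that a branching program has a state, which must be passed correctly from each step to the next. There may be far more steps than our numbers have bits, so we cannot spend a digit on each step. We keep the state in the leading digits of one machine's load and let the due dates inspect it after every step. A due date only bounds the load from above, but we show that one linear equation supplies all the missing bounds from below.

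Section 2 introduces the hypothesis, discusses the closest earlier work and summarizes the results. Section 3 treats one machine and Section 4 treats several. Section 5 lists open problems. Appendix A contains the remaining proofs, and Appendix B derives the consequences outside scheduling.

## 2 Preliminaries

Logarithms are binary and $[n]=\{1,\dots,n\}$. For a function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$. The numbers $m$ and $k$ are constants, and hidden constants may depend on them. All algorithms are deterministic.

### 2.1 Branching Programs and Exact Paths

We use the model of Abboud, Hansen, Vassilevska Williams and Williams [2]. A *branching program* on $N$ variables, of length $L\geq N$ and width $\omega\ge2$, has node layers $V_0,\dots,V_L$ with at most $\omega$ nodes each. The layers $V_0$ and $V_L$ are single nodes. Step $t\in[L]$ reads one variable and has an arbitrary set of arcs from $V_{t-1}$ to $V_t$, each labelled $0$ or $1$. The *size* of the program is $S=L\omega$.

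**Problem 2** (BP-Sat).

*Instance:* A branching program on $N$ variables.

*Task:* Decide whether there are an assignment and a path from $V_0$ to $V_L$ such that each arc of the path is labelled with the value of the variable read in its step.

**Conjecture 3** (BP-SETH). *There are no $\delta,\varepsilon>0$ such that BP-Sat on programs of size at most $2^{\delta N}$ can be solved in time $\mathcal O(2^{(1-\varepsilon)N})$.*

The versions of this hypothesis in [2, 7] concern smaller programs, so they imply Conjecture 3. A CNF formula is a program of width $2$ that reads its literals clause by clause. Hence Conjecture 3 also follows from the hypothesis that CNF-Sat with $M$ clauses of unbounded width has no $2^{(1-\varepsilon)N}M^{\mathcal O(1)}$-time algorithm [8], which is still open [15, 18]. More generally, a Boolean formula of size $s$ can be converted in polynomial time into a program of size $s^{\mathcal O(1)}$ by rebalancing and Barrington's theorem [3]; see [2].

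Our reductions pass through a path problem.

**Problem 4** ($k$-Exact Path).

*Instance:* Node layers $V_0,\dots,V_r$, where $V_0$ and $V_r$ are single nodes. For each step $t\in[r]$, a class $\kappa(t)\in[k]$ and a non-empty set $E_t$ of possibly parallel arcs from $V_{t-1}$ to $V_t$. Non-negative integer arc lengths $a(e)$ and targets $\tau_1,\dots,\tau_k$.

*Task:* Decide whether some path $e_1,\dots,e_r$ satisfies $\sum_{t:\kappa(t)=\ell}a(e_t)=\tau_\ell$ for all $\ell\in[k]$.

The *width* of an instance is the maximum of $2$, all $|V_t|$ and all $|E_t|$. We let $a_{\max}$ be the maximum of $1$, all lengths and all targets. The following lemma is proved in Appendix A.

**Lemma 5.** *Given a branching program and $b\in[N]$, one can construct in time $(L\omega2^b)^{\mathcal O(1)}$ an equivalent instance of $k$-Exact Path with at most $2L$ steps, width at most $\omega^22^b$, and*
$$a_{\max}^k\le 2^N\,(2Lb/N)^{N/b}\,(L2^b)^{\mathcal O(1)}.$$

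All our scheduling reductions have the same form, so we do the running time calculation once.

**Definition 6.** A scheduling problem is *$k$-hard* for a parameter $Z$ if there is a polynomial-time algorithm with the following behaviour. Given an instance of $k$-Exact Path with $r$ steps and width $\omega$, it outputs at most $(r\omega)^{\mathcal O(1)}$ scheduling instances, each with $n\le r\omega^{\mathcal O(1)}$ and $Z\le(r\omega)^{\mathcal O(1)}a_{\max}$. The input is positive if and only if at least one output is.

**Lemma 7.** *Let a problem be $k$-hard for $Z$. A branching program of size $S\le2^N$ reduces in time $2^{\mathcal O(b)}$ to a disjunction of $2^{\mathcal O(b)}$ instances with $n\le2^{\mathcal O(b)}$ and $Z^k\le2^{N+\mathcal O(b)}$, where $b=\lceil\sqrt{N\log S}\,\rceil$. Consequently, under the BP-SETH, the problem has no $n^{\mathcal O(1)}Z^{k-\varepsilon}$-time algorithm for any $\varepsilon>0$.*

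*Proof.* We have $b\le N$, $S\le 2^b$ and $(2Lb/N)^{N/b}\le S^{N/b}\le2^b$. The first claim therefore follows from Lemma 5 and Definition 6.

For the second, we may assume $\varepsilon<k$. Running the algorithm on all instances takes time $2^{(1-\varepsilon/k)N+\mathcal O(b)}$. If $S\le2^{\delta N}$, then $b\le\sqrt\delta N+1$. For a sufficiently small constant $\delta>0$, the time is thus $\mathcal O(2^{(1-\varepsilon/(2k))N})$. ∎

### 2.2 Scheduling

We use the three-field notation [11] with the conventions of [14]. There are $n$ non-preemptive jobs and $m$ identical machines, written $Pm$, or $1$ if $m=1$. Job $j$ has a processing time $p_j$ and possibly a weight $w_j$, a due date $d_j$ or a release date $r_j$. Its completion time is $C_j$. We set $U_j=1$ if $C_j>d_j$, and $U_j=0$ otherwise.

The objectives $C_{\max}$, $L_{\max}$ and $T_{\max}$ are the maxima of $C_j$, of $C_j-d_j$ and of $\max\{C_j-d_j,0\}$. The entry $Rej\le Q$ allows us to discard jobs whose rejection penalties sum to at most $Q$. We always ask whether objective value at most $y$ can be achieved.

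### 2.3 The Scheduling Lower Bounds by Bringmann, Dürr and Węgrzycki

The closest earlier work is [6]. Under the SETH, it excludes time $2^{o(n)}P^{m-\varepsilon}$ for $Pm||\sum p_jU_j$. It also excludes time $2^{o(n)}P^{m-1-\varepsilon}$ for $Pm|r_j|C_{\max}$ and for the objectives $L_{\max}$, $T_{\max}$, $\sum U_j$ and $\sum w_jC_j$. Under the ETH, it excludes time $2^{o(n)}P^{o(m)}$ for $Pm||C_{\max}$. All these reductions start from formulas of bounded clause width.

Our reductions imply Theorem 1 and the SETH-based scheduling bounds just listed (Corollary 17). Under the BP-SETH, the running times we exclude are polynomial in $n$, like those of the classical algorithms. We do not claim to exclude a factor $2^{\delta n}$ under that hypothesis.

Several ingredients come from earlier work. Using branching programs as a source of fine-grained hardness is due to [2]. Lemma 5 keeps repeated reads consistent by Behrend's sum-of-squares argument [4], which Abboud et al. [1] applied to Subset Sum. Controlling the number of jobs per group by due dates or by weights, and treating the late jobs as an extra bin, are ideas from [6]. Storing a state in counters and merging many tests into one linear equation have precedents for vector addition systems [12, 9]. The main new ingredient is Lemma 9, which lets a single machine load follow an arbitrary layered graph.

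### 2.4 Our Results

Each problem in the following table is $k$-hard for the parameter $P$. Under the BP-SETH, it therefore has no $n^{\mathcal O(1)}P^{k-\varepsilon}$-time algorithm.

| Problem ($m$ fixed) | $k$ | Known running time | Theorem |
|---|---|---|---|
| $1\Vert\sum w_jU_j$ | $1$ | $\mathcal O(nP)$ [16] | 8 |
| $1\vert Rej\le Q\vert\sum w_jU_j$ | $2$ | $\mathcal O(nQP)$ [22] | 12 |
| $Pm\Vert\sum w_jU_j$ | $m$ | $\mathcal O(nP^m)$ [16] | 13 |
| $Pm\vert Rej\le Q\vert\sum w_jU_j$ | $m+1$ | $\mathcal O(nQP^m)$ | 13 |
| $Pm\Vert L_{\max}$, $Pm\Vert T_{\max}$, $Pm\Vert\sum U_j$, $Pm\vert r_j\vert C_{\max}$, $m\ge2$ | $m-1$ | $\mathcal O(n^2P^{m-1})$, see [6] | 13 |
| $Pm\Vert\sum w_jC_j$, $m\ge2$ | $m-1$ | $\mathcal O(nP^{m-1})$ [16] | 14 |

The bound $\mathcal O(nQP^m)$ comes from adding the used budget to the Lawler–Moore table. Our instances with rejection have $Q\le P$, and tightness in those two rows refers to such instances. We highlight three consequences.

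- Under the BP-SETH, $1|Rej\le Q|\sum w_jU_j$ has no $\mathcal O(n(Q+P))$-time algorithm. This answers a question from [14].
- Lowering any exponent in the table implies that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(N)}$. Even saving a factor $2^{(\log P)^{0.51}}$ implies $\mathsf{NTIME}[2^{\mathcal O(N)}]\not\subseteq$ non-uniform $\mathsf{NC}^1$ (Corollary 15).
- Lowering any exponent in the table also solves Subset Sum with target $T$ in time $n^{\mathcal O(1)}T^{1-\varepsilon}$ for some $\varepsilon>0$ (Corollary 16).

## 3 Problems With One Machine

**Theorem 8.** *The problem $1||\sum w_jU_j$ is $1$-hard for $d_{\max}+y+P+W$, even if $w_j=p_j$ for all jobs. Under the BP-SETH, it cannot be solved in time $n^{\mathcal O(1)}(d_{\max}+y+P+W)^{1-\varepsilon}$ for any $\varepsilon>0$.*

We describe the construction for general $k$, since the later theorems use it too. Fix an instance of $k$-Exact Path with $r$ steps and width $\omega$.

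**From paths to prefix sums.** Number the nodes of each layer starting from $0$. Let $\varphi(v)$ be the number of $v$ if its layer is even, and $\omega$ times that number if its layer is odd. Then $0\le\varphi(v)<\omega^2$. For given $t$, the difference $\varphi(v)-\varphi(u)$ determines the pair $(u,v)\in V_{t-1}\times V_t$. Put $H=2\omega^2$ and $M=2H+1$.

We build a sequence of groups $G_1,\dots,G_q$ of *options*, where $q=r(M+1)$. Each group has a class, which its options inherit. Each option $o$ has a height $h(o)$ and a length $a(o)$. For $t=1,\dots,r$, append the following groups.

- One *arc group* of class $\kappa(t)$. For every arc $e\in E_t$ from $u$ to $v$, it contains an option of height $\varphi(v)-\varphi(u)$ and length $a(e)$.
- A *round* of $M$ *test groups* of class $1$, whose options have length $0$. The $i$-th test group contains an option of height $1$. If $H+1-i\in\{\varphi(v):v\in V_t\}$, it also contains a *wrap option* of height $1-M$.

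Let $\mathcal T\subseteq[q]$ be the set of indices of test groups. A *choice* consists of one option $o_g$ from each group $G_g$. Its prefix sums are $s_g=h(o_1)+\dots+h(o_g)$. A choice is *confined* if $|s_g|\le H$ for all $g\in\mathcal T$. Put $F=r\sum_{z=-H}^Hz^2$.

**Lemma 9.**

1. *The arcs selected by a confined choice form a path, and every path arises in this way. A confined choice has $s_q=0$ and $|s_g|\le H$ for all $g\in[q]$.*
2. *If a choice has $s_g\le H$ for all $g\in\mathcal T$, then $\sum_{g\in\mathcal T}s_g\le0$, with equality if and only if it is confined.*
3. *Every choice has $\sum_{g\in\mathcal T}s_g^2\ge F$, with equality if and only if it is confined.*

*Proof.* Every option in a test group has height $1$ modulo $M$. So for any choice, the $M$ prefix sums of a round meet every residue class modulo $M$ exactly once. Each class has exactly one member in $[-H,H]$. This member is the largest one that is at most $H$, and it is the unique one of least absolute value. Summing over all rounds gives parts 2 and 3.

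For part 1, take a confined choice. Suppose that the prefix sum before step $t$ is $\varphi(u)$ for some $u\in V_{t-1}$; this holds for $t=1$. The prefix sum $\sigma$ after the arc group satisfies $-\omega^2<\sigma<2\omega^2$, so it lies in $[-H,H]$.

During the round, the prefix sum must climb in unit steps to $H$, wrap to $-H$, and climb back to $\sigma$. The wrap takes place in test group $i=H+1-\sigma$. That group has a wrap option only if $\sigma=\varphi(v)$ for some $v\in V_t$. The selected arc therefore has height $\varphi(v)-\varphi(u)$, so it leads from $u$ to $v$. The round ends at $\varphi(v)$, which completes the induction. In particular $s_q=0$.

Conversely, given a path, select its arcs and wrap in test group $H+1-\varphi(v)$ after arriving at node $v$. This choice is confined. ∎

Part 2 shows how to use due dates. They will enforce $s_g\le H$, and the equation $\sum_{g\in\mathcal T}s_g=0$ will cost only one digit with a polynomial range.

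**From prefix sums to processing times.** Let $J$ be the set of all options and $J_\ell$ the set of options of class $\ell$. Put $\nu=|J|$. Then $\nu=\mathcal O(r\omega^2)$ and $\nu\ge q>rM$, and $|h(X)|\le\nu^2$ for every $X\subseteq J$.

Let $f_g=|\{g'\in\mathcal T:g'\ge g\}|$, so that every choice satisfies
$$\sum_{g\in\mathcal T}s_g=\sum_{g\in[q]}f_g\,h(o_g).\tag{1}$$
With $B=5\nu^3$, an option $o\in G_g$ of class $\ell$ receives the tag
$$\operatorname{tag}(o)=B^{\ell}+gB^{k+1}+(h(o)+M)B^{k+2}+f_g(h(o)+M)B^{k+3}+a(o)B^{k+4}.$$

For the options of one class in a solution, we know the sum of each digit in advance, except for digits $k+2$ and $k+3$. We enumerate those. A *guess* consists of integers $\eta_\ell,\mu_\ell\in[0,2\nu^3]$ for $\ell\in[k]$ such that
$$\sum_\ell\eta_\ell=qM,\qquad\sum_\ell\mu_\ell=M\sum_gf_g.\tag{2}$$
There are $\nu^{\mathcal O(1)}$ guesses. Fix one, let $I_\ell$ be the set of indices of the groups of class $\ell$, and put
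$$\theta_\ell=|I_\ell|B^\ell+\Big(\sum_{g\in I_\ell}g\Big)B^{k+1}+\eta_\ell B^{k+2}+\mu_\ell B^{k+3}+\tau_\ell B^{k+4}.$$
Define the scales
$$\Theta=\operatorname{tag}(J)+\sum_\ell\theta_\ell,\qquad\Gamma_0=\nu^{10}\Theta,\qquad\Gamma=k\Gamma_0,\qquad\Lambda=\nu^5.$$
Each option becomes a job with processing time
$$p(o)=\Gamma(\Lambda+h(o))+\operatorname{tag}(o).$$
Note that $p(J)\le\nu^{\mathcal O(1)}a_{\max}$.

The selected jobs of class $\ell$ should have total processing time $\pi_\ell=\Gamma(|I_\ell|(\Lambda-M)+\eta_\ell)+\theta_\ell$. Accordingly, we define the capacities
$$\operatorname{cap}_0=\sum_\ell\pi_\ell,\qquad\operatorname{cap}_\ell=p(J_\ell)-\pi_\ell\quad(\ell\in[k]).$$
They sum to $p(J)$. We discard guesses that give a negative capacity.

A choice *meets the targets* if its options of class $\ell$ have total length $\tau_\ell$ for all $\ell$. By Lemma 9, the path instance is positive exactly if some confined choice meets the targets. The next lemma is a comparison of digits and is proved in Appendix A.

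**Lemma 10.**

1. *Let $X_0$ be a confined choice that meets the targets, and put $X_\ell=J_\ell\setminus X_0$. For some guess, $\operatorname{tag}(X_0\cap J_\ell)=\theta_\ell$ for all $\ell\in[k]$, and $p(X_\ell)=\operatorname{cap}_\ell$ for $\ell=0,\dots,k$.*
2. *Fix any guess. Let $X_0,\dots,X_k$ partition $J$ with $p(X_\ell)\equiv\operatorname{cap}_\ell\pmod{\Gamma_0}$ for all $\ell\in[k]$. Then $|X_0|=q$, the group indices of the jobs in $X_0$ sum to $q(q+1)/2$, and $p(X_0)=\operatorname{cap}_0$. If $X_0$ is a choice, it meets the targets and has $\sum_{g\in\mathcal T}s_g=0$.*

**Due dates.** All jobs in $G_g$ get the due date
$$D_g=\min\{\Gamma(g\Lambda+H+1)-1,\ \operatorname{cap}_0\}.$$
Call a set of jobs *punctual* if one machine, starting at time $0$, can finish each of them by its due date.

**Lemma 11.** *The path instance is positive if and only if, for some guess, $J$ has a partition $X_0,\dots,X_k$ in which $X_0$ is punctual and $p(X_\ell)\le\operatorname{cap}_\ell$ for all $\ell\in[k]$.*

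*Proof.* If the instance is positive, take the partition from Lemma 10(1) and run $X_0$ in the order of the groups. The job from $G_g$ finishes by time $\Gamma(g\Lambda+s_g)+\Theta$, and also by time $p(X_0)=\operatorname{cap}_0$. Since $s_g\le H$ and $\Theta<\Gamma$, it is on time.

Conversely, take such a partition. Punctuality gives $p(X_0)\le\operatorname{cap}_0$. The capacities sum to $p(J)$, so all of them are met exactly, and Lemma 10(2) applies.

Let $X^g=X_0\cap(G_1\cup\dots\cup G_g)$. All jobs in $X^g$ are due by $D_g$. Dropping the tags, dividing by $\Gamma$ and using integrality gives
$$|X^g|\Lambda+h(X^g)\le g\Lambda+H.\tag{3}$$
As $\Lambda>\nu^2+H$, this implies $|X^g|\le g$ for all $g$. So the $i$-th smallest group index occurring in $X_0$, counted with multiplicity, is at least $i$. There are $q$ indices and they sum to $q(q+1)/2$, so they are exactly $1,\dots,q$. Hence $X_0$ is a choice.

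Now (3) says $s_g\le H$. By Lemma 10(2), the choice meets the targets and has $\sum_{g\in\mathcal T}s_g=0$. By Lemma 9(2), it is confined. ∎

*Proof of Theorem 8.* Let $k=1$. For every guess, output the jobs $J$ with $w_j=p_j$ and $y=\operatorname{cap}_1$. A schedule of value at most $y$ exists exactly if $J$ splits into a punctual set $X_0$ and a set $X_1$ with $p(X_1)\le\operatorname{cap}_1$. So the reduction is correct by Lemma 11.

There are $\nu=\mathcal O(r\omega^2)$ jobs, and $d_{\max},y,W\le P\le\nu^{\mathcal O(1)}a_{\max}$. The problem is therefore $1$-hard, and Lemma 7 gives the lower bound. ∎

Thus, under the BP-SETH, neither of the running times $\mathcal O(nP)$ and $\mathcal O(nW)$ can be made truly sub-linear in its second factor at a polynomial cost in $n$. A rejection budget offers a second place for unselected jobs, and this doubles the exponent.

**Theorem 12.** *The problem $1|Rej\le Q|\sum w_jU_j$ is $2$-hard for $Z=d_{\max}+y+P+Q+W$, even if all weights and rejection penalties equal the processing times. Under the BP-SETH, it cannot be solved in time $n^{\mathcal O(1)}Z^{2-\varepsilon}$ for any $\varepsilon>0$.*

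*Proof.* Use the same jobs with $k=2$, $y=\operatorname{cap}_1$ and $Q=\operatorname{cap}_2$. The on-time, late and rejected jobs play the roles of $X_0$, $X_1$ and $X_2$ in Lemma 11. We have $Z\le5P$, so Lemma 7 applies as before. ∎

This matches the $\mathcal O(nQP)$-time algorithm of Zhang et al. [22].

## 4 Problems With Multiple Machines

We first consider **jobs with due dates**. One machine follows the path, and every further machine receives the unselected jobs of one class.

**Theorem 13.** *Fix $m\ge2$. Let $Z$ be the sum of $P$, $y$ and those of $W,Q,d_{\max},r_{\max}$ that occur in the problem. The following problems are $k$-hard for $Z$:*

1. *$Pm||L_{\max}$, $Pm||T_{\max}$, $Pm||\sum U_j$ and $Pm|r_j|C_{\max}$, with $k=m-1$;*
2. *$Pm||\sum w_jU_j$, with $k=m$;*
3. *$Pm|Rej\le Q|\sum w_jU_j$, with $k=m+1$.*

*This holds even if all weights and rejection penalties equal the processing times. Under the BP-SETH, none of these problems can be solved in time $n^{\mathcal O(1)}Z^{k-\varepsilon}$ for any $\varepsilon>0$.*

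*Proof.* Take the construction of Section 3 for the stated $k$ and any guess. Put $A=p(J)+1$, so that all capacities are smaller than $A$. Increase all due dates by $A$ and add the following jobs:

- a *head job* with processing time $A$ and due date $A$;
- *filler* $0$ with processing time $4A-\operatorname{cap}_0$ and due date $5A$;
- for each $\ell\in[m-1]$, *filler* $\ell$ with processing time $5A-\operatorname{cap}_\ell$ and due date $5A$.

In case 1, we ask whether all jobs can be on time. In cases 2 and 3, we set $y=\operatorname{cap}_m$. In case 3, we also set $Q=\operatorname{cap}_{m+1}$.

Suppose that a partition as in Lemma 11 exists. Machine $0$ runs the head job, then $X_0$, then filler $0$. Machine $\ell\in[m-1]$ runs $X_\ell$, which finishes before time $A$, and then filler $\ell$. All these jobs are on time. Where they exist, $X_m$ is appended at the end and $X_{m+1}$ is rejected. This schedule is a solution.

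Conversely, take a solution. The head job and the fillers have processing time at least $A$, so they are neither late nor rejected. Every filler is longer than $3A$, so each machine runs exactly one. Number the machines by their fillers.

All due dates are at most $5A$. Hence the other on-time jobs on machine $\ell\ge1$ have total processing time at most $\operatorname{cap}_\ell<A$. The head job must therefore occupy machine $0$ during $[0,A]$, and the on-time jobs of $J$ on that machine are punctual for the original due dates. The on-time jobs of $J$ on the $m$ machines, the late jobs and the rejected jobs form a partition as in Lemma 11.

The question in case 1 is the threshold $y=0$ for $L_{\max}$, $T_{\max}$ and $\sum U_j$. Reversing time turns it into an instance of $Pm|r_j|C_{\max}$ with $r_j=5A-d_j$ and $y=5A$. In all cases, $n=\nu+m+1$ and $Z=\mathcal O(A)$. Lemma 7 gives the lower bounds. ∎

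For the **total weighted completion time**, there are no due dates with which to inspect a load. However, suitable weights turn the objective into a sum of squared prefix loads, so we can use the third part of Lemma 9.

**Theorem 14.** *Fix $m\ge2$. The problem $Pm||\sum w_jC_j$ is $(m-1)$-hard for $P$, and it is also $(m-1)$-hard for $W$. Under the BP-SETH, it can be solved neither in time $n^{\mathcal O(1)}P^{m-1-\varepsilon}$ nor in time $n^{\mathcal O(1)}W^{m-1-\varepsilon}$, for any $\varepsilon>0$.*

*Proof.* Let $k=m-1$, fix a guess, and take the jobs $J$ without due dates. We arrange the jobs in batches $1,\dots,q+1$.

Batch $g\le q$ contains $G_g$, a *pace job* of size $\omega\Gamma\Lambda+1$, and some *balancing jobs*. The pace job is meant for machine $0$. The balancing jobs keep machines $1,\dots,k$ level with each other. For $o\in G_g$ and $\ell\in[k]$, let
$$\operatorname{need}_\ell(o)=\Gamma\Big((\omega+1)\Lambda-\frac{h(o)}k\Big)-\sum_{o'\in(G_g\cap J_\ell)\setminus\{o\}}\Gamma(\Lambda+h(o')).$$
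This is a multiple of $\Gamma_0$, and it is positive because $|G_g|\le\omega$. As $o$ ranges over $G_g$, it varies by at most $2M\Gamma$. The sum
$$\sum_{\ell}\operatorname{need}_\ell(o)=\Gamma\big(k(\omega+1)\Lambda-(|G_g|-1)\Lambda-h(G_g)\big)\tag{4}$$
does not depend on $o$.

For each $\ell$, we create one balancing job of size $\min_{o\in G_g}\operatorname{need}_\ell(o)$. We then add balancing jobs of size $\Gamma_0$ until the total (4) is reached; at most $2Mk^2$ are needed. For every $o\in G_g$, the balancing jobs can be distributed so that machine $\ell$ receives exactly $\operatorname{need}_\ell(o)$.

Next, put
$$Y_0=\operatorname{cap}_0+q(\omega\Gamma\Lambda+1),\qquad Y_\ell=q(\omega+1)\Gamma\Lambda+\operatorname{tag}(J_\ell)-\theta_\ell\quad(\ell\in[k]).$$
By (2), we have $\operatorname{cap}_0=q\Gamma\Lambda+\sum_\ell\theta_\ell$. Together with (4), this shows that the positive numbers $Y_0,\dots,Y_k$ sum to the total size $A$ of the first $q$ batches. Batch $q+1$ consists of $m$ *fillers* of sizes $3A-Y_i$ for $i=0,\dots,k$. The average final load is then $3A$.

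Let $\lambda_g=\nu^4$ for $g\in\mathcal T$, let $\lambda_g=1$ for the other $g\le q$, and let $\lambda_{q+1}=2\nu^7\Gamma^2$. A job $j$ in batch $g$ gets the weight $w_j=p_j\sum_{g'\ge g}\lambda_{g'}$.

By Smith's rule [20], for a given assignment to machines, it is optimal to run the jobs in batch order without idle time. Let $\operatorname{load}_{i,g}$ be the total size of the jobs from batches $1,\dots,g$ on machine $i$. These jobs satisfy $2\sum p_jC_j=\operatorname{load}_{i,g}^2+\sum p_j^2$. Hence
$$2\sum_jw_jC_j=\sum_jw_jp_j+\sum_{g=1}^{q+1}\lambda_g\sum_{i=0}^k\operatorname{load}_{i,g}^2.$$
The average $\operatorname{avg}_g$ of the loads after batch $g$ does not depend on the assignment. Define
$$x_{i,g}=\frac{\operatorname{load}_{i,g}-\operatorname{avg}_g}{\Gamma},\qquad\Phi=\frac km\sum_{g=1}^{q+1}\lambda_g\sum_{i=0}^kx_{i,g}^2.$$
The objective value is an integer, and it equals a known constant plus $\frac{m\Gamma^2}{2k}\Phi$. We can therefore choose $y$ such that the value is at most $y$ exactly if
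$$\Phi\le\nu^4F+\nu^3.\tag{5}$$
In Appendix A, we show that the path instance is positive if and only if (5) holds for some guess and some assignment.

There are $\mathcal O(\nu+qM)=\mathcal O(r\omega^4)$ jobs, and $P=3mA\le\nu^{\mathcal O(1)}a_{\max}$. The weights and $y$ are polynomial in $P$. This proves hardness for $P$.

The cost of one machine is $\sum p_iw_j$, taken over all pairs in which $i$ equals or precedes $j$. It is unchanged if we exchange processing times with weights and reverse the order. This exchange gives hardness for $W$. Lemma 7 gives both lower bounds. ∎

The second bound matches the $\mathcal O(nW^{m-1})$-time algorithm of Lee and Uzsoy [17] for every fixed $m\geq2$.

## 5 Conclusion

One machine with due dates can simulate a nondeterministic branching program, and further machines divide the required number of bits almost exactly. Under the BP-SETH, this determines the exponents of the classical dynamic programs in Section 2.4 for every fixed number of machines.

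Our simulation relies on the order in which jobs are processed. It gives no lower bound for $Pm||C_{\max}$ or Subset Sum, where order is irrelevant. It also does not cover $1||\sum T_j$ or the makespan problems with rigid and moldable jobs studied in [14]. Are these problems as hard as BP-Sat? Our hard instances for $Pm||\sum w_jC_j$ keep either $P$ or $W$ small, and we do not know whether the same exponent holds for $P+W$. Finally, it would be interesting to know whether the overhead $2^{\mathcal O(\sqrt{N\log S})}$ can be reduced, or whether it reflects a real sub-polynomial speed-up of the dynamic programs.

## A Omitted Proofs

### Proof of Lemma 5

We may assume that every step has an arc, since otherwise the program is unsatisfiable. Split the variables into $K=\lceil N/b\rceil$ blocks of $b$ variables, padding the last block with unused ones. Put $\beta=2^b$, and identify the assignments of a block with $0,\dots,\beta-1$.

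Let $R_i$ be the number of steps that read a variable of block $i$, and put $B_i=(R_i+1)\beta$. Since $\sum_iR_i=L$ and $N/b\le K\le L$, the inequality of arithmetic and geometric means gives
$$\Pi:=\prod_iB_i\le\beta^K\Big(\frac{L+K}K\Big)^K\le2^{N+b}\cdot2L\cdot(2Lb/N)^{N/b}.$$

Distribute the blocks, in order, among $k$ classes. Each block goes to a class whose current product of the numbers $B_i$ is smallest. That product is at most $\Pi^{1/k}$, so the final product of class $\ell$ satisfies $\Pi_\ell\le\Pi^{1/k}(L+1)\beta$.

For a block $i$ of class $\ell$, let $M_i$ be the product of $B_{i'}$ over the earlier blocks $i'$ of that class. Define
$$\operatorname{enc}_i(z)=M_iz+\Pi_\ell z^2.$$
The path instance has the following steps.

- The first $L$ steps use the layers of the program. Suppose that step $t$ reads a variable of block $i$; it then gets the class of that block. Each of its arcs is replaced by parallel arcs, one for every $z\in\{0,\dots,\beta-1\}$ that agrees with the arc's label on the variable read. The arc for $z$ has length $\operatorname{enc}_i(z)$.
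- For each block $i$, we append one step between single nodes, with the class of that block. For every $x\in\{0,\dots,\beta-1\}$, it has an arc of length $R_i(\operatorname{enc}_i(\beta-1)-\operatorname{enc}_i(x))$.

The target $\tau_\ell$ is the sum of $R_i\operatorname{enc}_i(\beta-1)$ over the blocks of class $\ell$. There are $L+K\le2L$ steps, and the width is at most $\omega^2\beta$. Moreover, $a_{\max}\le2L\beta^2\max_\ell\Pi_\ell$, which gives the claimed bound.

A path selects a path through the program, a value $z_t$ in each step $t\le L$, and a value $x_i$ for each block. Fix a class $\ell$. In the following sums, $i$ ranges over its blocks and $t$ over the steps that read block $i$. With $\Delta_i=\sum_t(z_t-x_i)$, the target $\tau_\ell$ is met exactly if
$$\sum_iM_i\Delta_i+\Pi_\ell\sum_i\sum_t(z_t^2-x_i^2)=0.\tag{6}$$
If the program accepts the assignment $(x_i)_i$, we can follow an accepting path with $z_t=x_i$ throughout. Then (6) holds.

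Conversely, assume (6). The first block $i$ of the class has $M_i=1$, and all other coefficients are divisible by $B_i$. Since $|\Delta_i|<B_i$, we get $\Delta_i=0$. Dividing by $B_i$ and repeating shows that all $\Delta_i$ vanish. Hence the last sum in (6) vanishes too, and
$$\sum_i\sum_t(z_t-x_i)^2=\sum_i\sum_t(z_t^2-x_i^2)-2\sum_ix_i\Delta_i=0.$$
So if all targets are met, every read agrees with the assignment $(x_i)_i$, and the program accepts it. ∎

### Proof of Lemma 10

In a tag, each coefficient of $B^1,\dots,B^{k+3}$ lies in $[0,2\nu^2]$. Summed over any set of options, it lies in $[0,2\nu^3]$. The same bound holds for the corresponding coefficients of $\theta_\ell$. As $B>4\nu^3$, none of the sums below has a carry out of these digits. We treat the coefficient of $B^{k+4}$ as one unbounded leading digit.

*Part 1.* Let $\eta_\ell$ and $\mu_\ell$ be the sums of digits $k+2$ and $k+3$ over $X_0\cap J_\ell$. By Lemma 9, we have $s_q=0$ and $\sum_{g\in\mathcal T}s_g=0$. Together with (1), this gives (2), so these numbers form a guess. As $X_0$ is a choice that meets the targets, $\operatorname{tag}(X_0\cap J_\ell)=\theta_\ell$ and $p(X_0\cap J_\ell)=\pi_\ell$. Hence $p(X_\ell)=\operatorname{cap}_\ell$ for $\ell=0,\dots,k$. In particular, the guess is not discarded.

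*Part 2.* The assumption gives
$$\operatorname{tag}(X_\ell)+\theta_\ell\equiv\operatorname{tag}(J_\ell)\pmod{\Gamma_0}.$$
Both sides lie in $[0,\Theta]$, so they are equal. For $\ell'\in[k]\setminus\{\ell\}$, digit $\ell'$ of the right side is zero. Hence $X_\ell\subseteq J_\ell$.

As this holds for all $\ell\in[k]$, we have $X_0\cap J_\ell=J_\ell\setminus X_\ell$, and this set has total tag $\theta_\ell$. Comparing digits shows that it has $|I_\ell|$ elements, index sum $\sum_{g\in I_\ell}g$, total height $\eta_\ell-|I_\ell|M$ and total length $\tau_\ell$. Its digits $k+3$ sum to $\mu_\ell$. In particular, its total processing time is $\pi_\ell$.

Summing over $\ell$ gives the first three claims. If $X_0$ is a choice, it meets the targets, and (1) and (2) give
$$\sum_{g\in\mathcal T}s_g=\sum_\ell\mu_\ell-M\sum_gf_g=0.\qquad∎$$

### Correctness of the Reduction in Theorem 14

Split the size of each job in the first $q$ batches into a *fine part* and a *coarse part*. The fine part is the tag for a job in $J$, it is $1$ for a pace job, and it is $0$ for a balancing job. The coarse part is the remainder, which is a multiple of $\Gamma_0$.

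By (4), the coarse parts in each batch sum to $m(\omega+1)\Gamma\Lambda$. All fine parts together sum to at most $\Theta+q\le2\Theta$. Therefore, for $g\le q$, ignoring the fine parts changes $x_{i,g}$ by at most
$$\xi:=2\Theta/\Gamma=2/(k\nu^{10}).$$

*Suppose that the path instance is positive.* Take the guess and the partition from Lemma 10(1), with $X_0=\{o_1,\dots,o_q\}$. Machine $0$ receives $X_0$ and all pace jobs. Machine $\ell\in[k]$ receives $X_\ell$ and, from each batch $g\le q$, balancing jobs of total size $\operatorname{need}_\ell(o_g)$.

After batch $g$, the coarse load is $\Gamma(g(\omega+1)\Lambda+s_g)$ on machine $0$, and $\Gamma(g(\omega+1)\Lambda-s_g/k)$ on every other machine. Since $s_q=0$, the full load of machine $i$ after batch $q$ is $Y_i$. Adding the matching fillers makes all $x_{i,q+1}$ zero.

For $g\le q$, we have $|x_{0,g}-s_g|\le\xi$, $|x_{\ell,g}+s_g/k|\le\xi$ and $|s_g|\le H$. Hence
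$$\frac km\sum_ix_{i,g}^2\le\frac km\Big(s_g^2+\frac{s_g^2}k+m(2H+1)\xi\Big)\le s_g^2+2\nu^{-9}.$$
By Lemma 9(3), it follows that $\Phi\le\nu^4F+rH^2+2\nu^{-4}$. As $rH^2\le\nu^3/4$, inequality (5) holds.

*Suppose that (5) holds for some guess and assignment.* Since $F\le rMH^2\le\nu^3/4$, we have $\Phi<\nu^7$. We recover a solution in four steps.

1. *All final loads are $3A$.* Otherwise $|x_{i,q+1}|\ge1/\Gamma$ for some $i$, and $\Phi\ge\frac km\cdot2\nu^7\ge\nu^7$. Every filler is longer than $2A$, so each machine has exactly one. Numbering the machines by their fillers gives $\operatorname{load}_{i,q}=Y_i$.

2. *Machine $0$ has all pace jobs and no balancing job.* The numbers $Y_1,\dots,Y_k$ are multiples of $B$. So are the sizes of the balancing jobs and of the jobs in $J$. Each of the $q<B$ pace jobs has size $1$ modulo $B$, so all of them are on machine $0$. Let $X_i$ be the set of jobs of $J$ on machine $i$. Then $p(X_\ell)\equiv Y_\ell\equiv\operatorname{cap}_\ell\pmod{\Gamma_0}$ for $\ell\in[k]$, and Lemma 10(2) gives $p(X_0)=\operatorname{cap}_0$. Thus $X_0$ and the pace jobs already account for all of $Y_0$.

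3. *The set $X_0$ is a choice.* Let $X^g=X_0\cap(G_1\cup\dots\cup G_g)$. By step 2, the value $x_{0,g}$ is within $\xi$ of $(|X^g|-g)\Lambda+h(X^g)$. Since $\sum_ix_{i,g}=0$, the Cauchy–Schwarz inequality gives
$$\frac km\sum_ix_{i,g}^2\ge x_{0,g}^2.\tag{7}$$
If $|X^g|\ne g$ for some $g$, then $|x_{0,g}|\ge\nu^5-\nu^2-1\ge\nu^4$. This would give $\Phi\ge\nu^8$, a contradiction.

4. *The choice is confined.* We now have $|x_{0,g}-s_g|\le\xi$ and $|s_g|\le\nu^2$, so $x_{0,g}^2\ge s_g^2-4\nu^{-8}$. By (5) and (7),
$$\sum_{g\in\mathcal T}s_g^2\le\nu^{-4}\Phi+4\nu^{-7}\le F+\nu^{-1}+4\nu^{-7}<F+1.$$
The left side is an integer, so Lemma 9(3) shows that the choice is confined.

By Lemma 10(2), the choice also meets the targets. Hence the path instance is positive. ∎

## B Implications for Other Problems

Throughout this section, fix a problem that is $k$-hard for $Z$, such as any problem from Theorems 8 and 12–14.

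We use two known implications, which go back to Williams [21] and are given in [2, Section 6].

- If satisfiability of Boolean formulas of size $2^{o(N)}$ can be decided in time $\mathcal O(2^{(1-\varepsilon)N})$ for some $\varepsilon>0$, then $\mathsf E^{\mathsf{NP}}$ has no non-uniform formulas of size $2^{o(N)}$.
- If, for every $c$, satisfiability of formulas of size $N^c$ can be decided in time $\mathcal O(2^N/N^c)$, then $\mathsf{NTIME}[2^{\mathcal O(N)}]$ is not contained in non-uniform $\mathsf{NC}^1$.

**Corollary 15.**

1. *An $n^{\mathcal O(1)}Z^{k-\varepsilon}$-time algorithm, for some $\varepsilon>0$, implies that $\mathsf E^{\mathsf{NP}}$ has no non-uniform formulas of size $2^{o(N)}$.*
2. *An $n^{\mathcal O(1)}Z^k/2^{(\log Z)^{1/2+\gamma}}$-time algorithm, for some $\gamma\in(0,1/2)$, implies that $\mathsf{NTIME}[2^{\mathcal O(N)}]$ is not contained in non-uniform $\mathsf{NC}^1$.*

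*Proof.* Convert the formula into a branching program with polynomial overhead. Part 1 then follows from Lemma 7.

In part 2, the program has polynomial size, so Lemma 7 applies with $b=\mathcal O(\sqrt{N\log N})$. The assumed time bound is increasing in $Z$ for $Z\ge2$. The total time is therefore at most
$$2^{N+\mathcal O(b)-(N/k)^{1/2+\gamma}}=2^N/N^{\omega(1)}.\qquad∎$$

The same reductions tie all these exponents to that of Bellman's $\mathcal O(nT)$-time algorithm for Subset Sum [5]. As in the treatment of Vector Subset Sum in [6], one equation can be traded for $k$ equations with shorter numbers.

**Corollary 16.** *For $0<\varepsilon\le k$, an $n^{\mathcal O(1)}Z^{k-\varepsilon}$-time algorithm yields an $n^{\mathcal O(1)}T^{1-\varepsilon/k}$-time algorithm for Subset Sum with $n$ items and target $T$.*

*Proof.* Discard the items larger than $T$, and write the others with $k$ digits in base $\beta=\lceil(T+1)^{1/k}\rceil$. Enumerate all digit sums $0\le\tau_1,\dots,\tau_k<n\beta$ with $\sum_\ell\tau_\ell\beta^{\ell-1}=T$. Each $\tau_\ell$ is determined modulo $\beta$ by the earlier ones, so there are at most $n^k$ possibilities.

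Represent each item by two alternative paths of $k$ steps, with classes $1,\dots,k$. The lengths are the item's digits on one path and zero on the other. Concatenating these pieces gives instances of $k$-Exact Path with $kn$ steps, width $2$ and $a_{\max}\le n\beta$. Now apply Definition 6. ∎

Finally, we verify that the earlier SETH-based statements are special cases of our reductions.

**Corollary 17.** *Let $0<\varepsilon\le k$, and suppose that the problem can be solved in time $\mathcal O(2^{\delta n}Z^{k-\varepsilon})$ for every $\delta>0$. Then our reduction decides CNF formulas of any fixed clause width in time $\mathcal O(2^{(1-\varepsilon/(2k))N})$.*

*Proof.* Put $\gamma=\varepsilon/(8k)$. In time $2^{\gamma N}N^{\mathcal O(1)}$, the sparsification lemma [13] writes the formula as a disjunction of at most $2^{\gamma N}$ formulas of the same clause width, with $\mathcal O(N)$ clauses each. Each of these is a branching program of width $2$ and length at most $cN$, for a constant $c$.

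Apply Lemma 5 with a constant $b$ such that $(2cb)^{1/b}\le2^\gamma$. Definition 6 then gives polynomially many instances with $n=\mathcal O(N)$ and $Z^k\le2^{(1+\gamma)N}N^{\mathcal O(1)}$. Choose $\delta$ so that $\delta n\le\gamma N$. The total time is $2^{(1-\varepsilon/k+3\gamma)N}N^{\mathcal O(1)}$, which is within the claimed bound. ∎
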